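# Accelerated Block-Coordinate Frank-Wolfe Optimization for Structural SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-coordinate Frank-Wolfe algorithm minimizes a smooth convex function over a product of $n$ compact convex sets in $O(nC/\varepsilon)$ iterations, where $C$ is the sum of the block curvatures. Each iteration makes one linear minimization over one block. We give a method that needs only $O(n\sqrt{C/\varepsilon})$ iterations after a logarithmic number of start-up passes. Its number of linear minimizations is never of larger order than before. That number is also bounded by $O(n\sqrt{C/\varepsilon})+\tilde O(\sum_i q_i)$, where $q_i$ measures how many vertices of block $i$ are nearly tied at the optimum and does not depend on $\varepsilon$. For structural SVMs, the accuracy-dependent cost thus drops from $R^2/(\lambda\varepsilon)$ to $R\sqrt{n/(\lambda\varepsilon)}$ calls to the same maximization oracle. Lower bounds for arbitrary randomized algorithms show that both terms are necessary.

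## 1. Introduction

The cost of training a structural SVM is often dominated by loss-augmented decoding, the *maximization oracle*. The block-coordinate Frank-Wolfe (BCFW) algorithm of Lacoste-Julien, Jaggi, Schmidt and Pletscher (2013) reaches duality gap $\varepsilon$ with $O(R^2/(\lambda\varepsilon))$ calls to this oracle, apart from a start-up phase. Accelerated coordinate methods need only $\tilde O(n+R\sqrt{n/(\lambda\varepsilon)})$ steps. However, each of their steps solves a proximal problem over all labelings of an example, which the maximization oracle does not provide.

The rate of BCFW cannot be improved when very many labelings are nearly tied at the optimum. We show that this is the only obstacle to the accelerated rate, and we determine its cost up to logarithmic factors. Our method is an accelerated coordinate scheme whose block subproblems are solved by Frank-Wolfe steps with a cache. Compared with the main convergence theorem for BCFW, it has the following properties:

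- The duality gap decreases as $1/k^2$ in the number $k$ of iterations, instead of $1/k$, and the bound holds at the last iterate.
- The bound on oracle calls is never of larger order, and each block is charged for its own near-ties only. On every product of polytopes, the bound is the accelerated rate plus a term *independent of $\varepsilon$*.
- The bounds involve neither the dimension nor a pyramidal width, and strict complementarity is not assumed.

We measure block smoothness in Euclidean seminorms. For quadratic objectives, including the structural SVM dual, this gives exactly the curvature constant of the BCFW analysis.

## 2. Product Domains and Structural SVMs

We consider
$$f^*=\min_{x\in\mathcal M}f(x),\qquad \mathcal M=\mathcal M_1\times\dots\times\mathcal M_n,\tag{1}$$
where $f$ is convex and continuously differentiable and each $\mathcal M_i$ is compact and convex. An *oracle call* on block $i$ returns an extreme point of $\mathcal M_i$ that minimizes a given linear function. Ties in all minimizations are broken by fixed, arbitrary rules. We write $h_0=f(x^0)-f^*$ for the initial error.

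**Curvature.** We are given positive semidefinite matrices $Q_i$, with seminorms $\|d\|_i^2=d^TQ_id$, such that
$$f(x')\le f(x)+\langle\nabla_if(x),x_i'-x_i\rangle+\tfrac12\|x'_i-x_i\|_i^2\tag{2}$$
whenever $x,x'\in\mathcal M$ differ only in block $i$. Let $C_i=\max_{s,s'\in\mathcal M_i}\|s-s'\|_i^2$, and let $C>0$ be any upper bound on $\sum_iC_i$.

If $f$ is quadratic, take $Q_i$ to be the $i$-th diagonal block of its Hessian. Then $\sum_iC_i$ equals the product curvature constant $C_f^\otimes$ of Lacoste-Julien et al. (2013). If $f$ has block Lipschitz gradients, take $Q_i$ to be the Lipschitz constant times the identity. Then $\sum_iC_i$ is their Lipschitz upper bound on $C_f^\otimes$.

**The Rate of BCFW.** Their Theorem 2 states that
$$\mathbb E f(x^k)-f^*\le\frac{2n}{k+2n}\,(C_f^\otimes+h_0),$$
and that one of $x^0,\dots,x^k$ has expected duality gap at most $6n(C_f^\otimes+h_0)/(k+1)$. With line-search, their analysis gives gap $\varepsilon$ after
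$$O\big(n\log(2+h_0/C)+nC/\varepsilon\big)\tag{3}$$
iterations, each with one oracle call.

**Structural SVMs.** Example $i$ has a finite label set $\mathcal Y_i$, feature differences $\psi_i(y)$ of norm at most $R$, and losses $L_i(y)\in[0,L_{\max}]$. Both vanish at the observed label. With the scores $H_i(y;w)=L_i(y)-\langle w,\psi_i(y)\rangle$, the training objective is
$$P(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y_i}H_i(y;w).$$
Given $(i,w)$, the maximization oracle returns $\psi_i(y)$ and $L_i(y)$ for a maximizing label $y$.

The dual is problem (1) over the simplices on the sets $\mathcal Y_i$, with $f(x)=\frac\lambda2\|Ax\|^2-b^Tx$. The columns of $A=(A_1,\dots,A_n)$ are $\psi_i(y)/(\lambda n)$ and the entries of $b$ are $L_i(y)/n$. The solutions satisfy $w^*=Ax^*$ and $P(w^*)=-f^*$. Taking $Q_i=\lambda A_i^TA_i$ gives $C_i\le4R^2/(\lambda n^2)$.

## 3. Measuring Ties at the Optimum

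Fix a solution $x^*$ of (1). The *reduced cost* of $s\in\mathcal M_i$ is
$$\rho_i(s)=\langle\nabla_if(x^*),s-x_i^*\rangle .$$
It is affine in $s$, and it is nonnegative by optimality of $x^*$. Convexity of $f$ gives
$$\rho(x):=\sum_i\rho_i(x_i)\le f(x)-f^*.\tag{4}$$

**Definition.** The *tie index* $q_i$ is the smallest integer $q\ge1$ such that at most $q$ extreme points $s$ of $\mathcal M_i$ satisfy $\rho_i(s)<C_i/q$. If there is no such integer, $q_i=\infty$. For finite $q_i$, an extreme point is *near* if $\rho_i(s)<C_i/q_i$, and *far* otherwise.

The tie index of a polytope is finite, and it can be small even when there are exponentially many far vertices. Our bounds use
$$K(\varepsilon)=\min_{I\subseteq[n]}\Big\{\sum_{i\in I}q_i\log^2(2q_i)+\frac1\varepsilon\Big(\sum_{i\notin I}\sqrt{C_i}\Big)^2\Big\}.$$
The choices $I=\emptyset$ and $I=[n]$ show that
$$K(\varepsilon)\le\min\Big\{\frac{nC}{\varepsilon},\ \sum_iq_i\log^2(2q_i)\Big\}.\tag{5}$$

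## 4. Accelerated Block-Coordinate Frank-Wolfe

Algorithm 1 has the form of the accelerated coordinate method of Fercoq and Richtárik (2015). It differs in keeping the point $z$ that enters the iterate separate from the proximal center $v$. The parameter $\pi>0$ is the subproblem error that we tolerate per oracle call. Set
$$a_t=t+2n,\qquad S_t=\tfrac12a_t(a_t+1),$$
so that $S_t=S_{t-1}+a_t$.

> **Algorithm 1: Accelerated BCFW.** Input: $x^0\in\mathcal M$, $k\ge1$, $\pi>0$.
>
> Let $z^0=v^0=x^0$, with empty caches $W_1,\dots,W_n$. For $t=1,\dots,k$:
>
> 1. Let $\tilde x^t=(S_{t-1}x^{t-1}+a_tz^{t-1})/S_t$, and draw $i=i_t$ uniformly from $[n]$.
> 2. Obtain $(z_i^t,v_i^t)$ from Algorithm 2, applied to $\varphi(s)=\frac{a_t}{8n}\langle\nabla_if(\tilde x^t),s\rangle+\frac12\|s-v_i^{t-1}\|_i^2$ and started at $v_i^{t-1}$. The other blocks of $z$ and $v$ do not change.
> 3. Let $x^t=\tilde x^t+\frac{na_t}{S_t}(z^t-z^{t-1})$.

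**The Block Solver.** The linearization of $\varphi$ at $u$ is
$$\varphi_u(s)=\varphi(u)+\langle\nabla\varphi(u),s-u\rangle=\varphi(s)-\tfrac12\|s-u\|_i^2 .$$
To *call the oracle at $u$* means to minimize $\varphi_u$ over $\mathcal M_i$ and add the answer to $W_i$.

> **Algorithm 2: Block solver.** Input: $\varphi$, $v\in\mathcal M_i$, $W_i$, $\pi$.
>
> Call the oracle at $v$ to get $s$. Let $\ell=\varphi_v(s)$ and $\beta=0$.
>
> While $\beta<1$, perform round $r=1,2,\dots$:
>
> 1. Let $u$ minimize $\varphi$ over $\operatorname{conv}W_i$. Let $\delta_r=\varphi(u)-\ell$, $\;T=\ell+\delta_r/4$ and $\beta_r=0$.
> 2. If $\delta_r=0$, set $u_r=u$ and $\beta_r=1-\beta$, and leave the while loop.
> 3. Repeat the following until $\ell$ has changed, or $\beta=1$, or the step-sizes of this round sum to at least $1$:
>    - If some $s\in W_i$ has $\varphi_u(s)\le T$, take it. Otherwise call the oracle at $u$ to get $s$, and add $\min\{\pi/\delta_r,\,1-\beta\}$ to both $\beta_r$ and $\beta$.
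>    - If $\varphi_u(s)>T$, set $v=u$ and $\ell=\varphi_u(s)$.
>    - Replace $u$ by $u+\gamma(s-u)$, where $\gamma=\min\{\frac12,\ \delta_r/(4\|s-u\|_i^2)\}$ and $\delta_r/0=\infty$.
> 4. Let $u_r=u$.
>
> Return $z=\sum_r\beta_ru_r$ and $v$.

The main new ingredient is the last line. The solver returns a mixture in which the oracle answers keep a guaranteed weight, although it may know a better point. Every far answer then adds to $\rho(x^k)$, and by (4) there can be only few such answers if the final error is small. Near answers are paid for once, when they enter the cache.

**The Duality Gap.** Let $f_t$ be the linearization of $f$ at $\tilde x^t$, and set
$$\bar f=\frac1{S_k-S_0}\sum_{t=1}^ka_tf_t,\qquad G=f(x^k)-\min_{\mathcal M}\bar f .$$
Since $\bar f\le f$, we have $G\ge f(x^k)-f^*$. Evaluating $G$ takes $n$ oracle calls. The iterates need one partial gradient per iteration, whereas forming $\bar f$ needs full gradients in general. Appendix C avoids this for the SVM.

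**Convergence Results.** The following is our main theorem (proof in Appendix B).

**Theorem 1.** *Let $N$ be the expected number of oracle calls of Algorithm 1. The iterates are feasible, and*
$$\mathbb Ef(x^k)-f^*\le\mathbb EG\le\frac{2n^2}{k^2}\,\big(3h_0+20C+32\pi N\big).\tag{6}$$
*For an absolute constant $c_0$ and every $I\subseteq[n]$,*
$$N\le8k+\frac{9(C+h_0)}\pi+\frac{18k}{n\sqrt\pi}\sum_{i\notin I}\sqrt{C_i}+c_0\sum_{i\in I}q_i\log^2(2q_i).\tag{7}$$
*In particular, suppose that*
$$k\ge n\sqrt{(C+h_0)/\varepsilon},\qquad B\ge\max\{k,K(\varepsilon)\},\qquad\pi=\frac{\varepsilon k^2}{n^2B}.$$
*Then $\mathbb EG\le c_1\varepsilon$ and $N\le c_1B$, for an absolute constant $c_1\ge1$.*

By (5), $B=\max\{k,nC/\varepsilon\}$ is always a valid choice. The accelerated iteration count therefore holds on every product domain. The best $B$ depends on the unknown solution, but it can be found by doubling (Appendix B.3).

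**Theorem 2.** *Given only $x^0$, $\varepsilon$ and the matrices $Q_i$, repeated runs of Algorithm 1 return a feasible point with a certified duality gap of at most $\varepsilon$. The expected number of oracle calls is*
$$O\Big(n\log(2+h_0/C)+n\sqrt{C/\varepsilon}+K(\varepsilon)\Big).$$

Because of (5) and $2n\sqrt{C/\varepsilon}\le n+nC/\varepsilon$, this is never of larger order than (3). When the tie indices are bounded, the number of passes falls from $C/\varepsilon$ to $\sqrt{C/\varepsilon}$.

**Application to the Structural SVM.** For $\mu>0$, let $V(\mu)$ be the number of pairs $(i,y)$ with $H_i(y;w^*)>\max_{y'}H_i(y';w^*)-\mu$. Set
$$Z=\inf_{\mu>0}\Big\{V(\mu)+\frac{R^2}{\lambda\mu}\Big\}.$$

**Theorem 3.** *The method of Theorem 2 returns $w$ and a dual feasible $x$ with $P(w)-P(w^*)\le P(w)+f(x)\le\varepsilon$. Its expected number of calls to the maximization oracle is*
$$O\Big(n\log\Big(2+\frac{\lambda nL_{\max}}{R^2}\Big)+R\sqrt{\frac n{\lambda\varepsilon}}+\min\Big\{\frac{R^2}{\lambda\varepsilon},\ Z\log^2(2Z)\Big\}\Big).$$

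The proof is in Appendix C. The accuracy in the term $R^2/(\lambda\varepsilon)$ can thus be replaced by any margin $\mu$, at the additive cost of the number of labels within that margin.

One could instead wait until $\|w-w^*\|$ is of order $\mu/R$, so that the oracle returns only labels within the margin. The BCFW bound guarantees this after about $(R^2/(\lambda\mu))^2$ calls, the square of the term in $Z$.

**Work Outside the Oracle.** Each round of Algorithm 2 solves a quadratic program over the cache of one block. With $k=B$ in Theorem 1, the expected total number of steps, including cache hits, is $O(B+nC/\varepsilon)$ (Appendix A). The savings are in oracle calls and partial gradients, and we claim none in arithmetic.

## 5. A Matching Lower Bound

Consider any randomized algorithm that accesses the data through at most $k$ calls to the maximization oracle and then outputs a vector $w$. Its queries and its output are unrestricted. The next theorem is proved in Appendix D.

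**Theorem 4.** *Let $n\ge2$, let $\bar q_1,\dots,\bar q_n\ge2$ be integers, and let $0<\varepsilon\le R^2/(\lambda n)$. Set*
$$\bar K=\min_{I\subseteq[n]}\Big\{\sum_{i\in I}\bar q_i+\frac{(n-|I|)^2R^2}{n^2\lambda\varepsilon}\Big\}.$$
*Suppose that either*

*(i) $k\le\bar K/2$, or*

*(ii) $k\le\frac1{64}R\sqrt{n/(\lambda\varepsilon)}$ and $\varepsilon\ge4R^2/(\lambda n^3)$.*

*Then there is a structural SVM, in sufficiently high dimension, with $\|\psi_i(y)\|\le R$, $L_{\max}\le11R^2/\lambda$ and $q_i\le\bar q_i$ for all $i$, on which $\mathbb EP(w)-P(w^*)\ge\varepsilon/300$.*

Hence, for $4R^2/(\lambda n^3)\le\varepsilon\le R^2/(\lambda n)$, Theorem 2 is optimal up to logarithmic factors for every prescribed profile of tie indices.

## 6. Related Work

Table 1 lists dimension-free guarantees for the structural SVM.

| Algorithm | Oracle type | Oracle calls |
|---|---|---|
| cutting plane (Joachims et al., 2009) | maximization | $nR^2/(\lambda\varepsilon)$ |
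| BCFW (Lacoste-Julien et al., 2013) | maximization | $n+R^2/(\lambda\varepsilon)$ |
| accelerated dual coordinate ascent (Shalev-Shwartz and Zhang, 2016) | proximal | $n+R\sqrt{n/(\lambda\varepsilon)}$ |
| this paper | maximization | $n+R\sqrt{n/(\lambda\varepsilon)}+\min\{\sum_iq_i,\ R^2/(\lambda\varepsilon)\}$ |

*Table 1: Calls needed for accuracy $\varepsilon$, with constants and logarithms omitted.*

Shah et al. (2015) and Osokin et al. (2016) add caches to BCFW. They report practical gains, but their guarantees for caching do not improve on the original rate. Osokin et al. also analyze gap-based sampling, assuming exact knowledge of all block gaps. Constants of the form $(\sum_i\sqrt{C_i})^2$ are known from importance sampling with given weights (Zhao and Zhang, 2015).

Solving accelerated proximal steps by Frank-Wolfe is the conditional gradient sliding of Lan and Zhou (2016). Lan et al. (2017) combine it with the lazy oracle use of Braun et al. (2017). Both methods have $O(1/\varepsilon)$ bounds on oracle calls over the whole domain. Algorithm 2 uses the same lazy principle, with a threshold as in level methods (Lemaréchal et al., 1995).

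The closest earlier result is due to Garber (2025). Under a complementarity condition on a polytope, he obtains $\tilde O(1/\sqrt\varepsilon)$ oracle calls, multiplied by the dimension and a condition number of a face that contains the solutions. His burn-in is either quadratic in the inverse margin or dependent on the ambient dimension. On a product domain, each of his calls costs $n$ block calls. In our bound the local structure enters additively and block by block, the dependence on the inverse margin is nearly linear, and no condition number appears. However, a face can have many more vertices than dimensions, so neither bound implies the other.

Linear rates are known with constants that depend on the geometry of the polytope (Lacoste-Julien and Jaggi, 2015; Bomze et al., 2023) or on the dimension (Halbey et al., 2027). They are preferable at very high accuracy, but cannot improve on Theorem 4 in its range.

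Our lower bound adapts three known devices: the max-function of Nemirovski and Yudin (1983), the chains of Woodworth and Srebro (2016), and a wall against long queries as in Bubeck et al. (2019). The additional requirement here is to keep the tie indices small.

## 7. Discussion

With the maximization oracle alone, a block-coordinate method can attain the rate of accelerated proximal coordinate methods, up to an unavoidable additive cost for near-ties. Three limitations remain:

- For non-quadratic objectives, $\sum_iC_i$ can exceed the affine-invariant constant $C_f^\otimes$. Bounded curvature alone does not permit a dimension-free $1/k^2$ rate in gradient evaluations, even for $n=1$ (Guzmán and Nemirovski, 2015).
- Independent ties in different parts of a labeling multiply in $q_i$. We do not know whether face dimension can replace this count in an additive bound.
- We treat exact oracles only, and the factor $\log^2(2q_i)$ may not be necessary.

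# Supplementary Material

**Outline.** Appendix A analyzes the block solver. Appendix B proves Theorems 1 and 2, Appendix C specializes them to the structural SVM, and Appendix D proves the lower bound. All logarithms are natural.

## A. Analysis of the Block Solver

**Lemma A.1.** *Algorithm 2 terminates with $z,v\in\mathcal M_i$. Its number $J$ of oracle calls satisfies the following.*

*(a) For all $s\in\mathcal M_i$,*
$$\varphi(z)\le\varphi(s)-\tfrac12\|s-v\|_i^2+2\pi J.$$

*(b) $J\le2+9\sqrt{C_i/\pi}$.*

*(c) Suppose $q_i<\infty$. Let $\nu$ be the number of near points newly added to $W_i$, and let $\Lambda_i=2+4\log(1+C_i/\pi)$. For every $\kappa>0$,*
$$J\le4+2\nu+\frac{64q_i}{\kappa\pi}\,\rho_i(z)+2\kappa\Lambda_i\,\mathbf 1\{\kappa>1\}.$$

*Proof.* A point $s$ selected with $\varphi_u(s)>T$ is always an oracle answer. Hence at all times $\ell=\min_{\mathcal M_i}\varphi_v\le\min_{\mathcal M_i}\varphi$, and $\ell$ never decreases. In particular, $\delta_r\ge0$.

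The initial answer satisfies $\varphi(s)\le\ell+C_i/2$, so $\delta_1\le C_i/2$. If $C_i=0$, the solver stops with $J=1$ and all claims hold. Assume now that $C_i>0$.

*Progress in one round.* Let $\delta_r>0$, and let $\ell_r$ be the value of $\ell$ at the start of round $r$. By the choice of $\gamma$,
$$\varphi(u+\gamma(s-u))\le(1-\gamma)\varphi(u)+\gamma\big(\varphi_u(s)+\delta_r/8\big).$$
As long as all steps of the round have $\varphi_u(s)\le T$, induction gives
$$\varphi(u)-\ell_r\le\tfrac38\delta_r+\tfrac58\delta_r\prod(1-\gamma),\tag{8}$$
with the product over the steps taken so far. A step with $\varphi_u(s)>T$ ends the round. It uses an oracle answer, so $\varphi_u(s)\le\varphi(u)$, and it increases $\varphi$ by at most $\delta_r/16$. In all cases,
$$\varphi(u_r)\le\ell_r+2\delta_r.\tag{9}$$
This also holds when $\delta_r=0$.

If another round follows, then $\delta_{r+1}\le\frac34\delta_r$. Indeed, there are two possibilities. Either $\ell$ has risen above $T$, while the minimum over the cache has not increased. Or the step-sizes sum to at least $1$, and (8) applies to $u_r\in\operatorname{conv}W_i$ with $\frac38+\frac5{8e}<\frac34$.

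*Number of rounds.* At the start of a round with $\delta_r>0$, optimality of $u$ gives $\varphi_u(s)\ge\varphi(u)>T$ for all $s\in W_i$. The round therefore begins with an oracle call. Consequently, a round with $\delta_r\le\pi$ is the last one. Since $1/\log(4/3)<4$, there are at most $\Lambda_i$ rounds.

Because $\delta_r\le C_i/2$, every step has $\gamma\ge\delta_r/(4C_i)$. Round $r$ thus has at most $4C_i/\delta_r+1\le4.5\,C_i/\delta_r$ steps. The solver terminates, with $\sum_r\beta_r=1$.

*Proof of (a).* We have $\sum_r\beta_r\delta_r\le\pi J$. Convexity and (9) give $\varphi(z)\le\ell+2\pi J$ for the final $\ell$. It remains to use $\ell\le\varphi_v(s)$.

*Proof of (b).* Fix $\theta>0$. By the geometric decrease of $\delta_r$, the rounds with $\delta_r\ge\theta$ contain at most $18C_i/\theta$ steps in total. In the other rounds, every call except possibly the last adds at least $\pi/\theta$ to $\beta$. Counting the initial call,
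$$J\le2+18C_i/\theta+\theta/\pi.$$
Take $\theta=\sqrt{18C_i\pi}$.

*Proof of (c).* Call an oracle answer within a round *old* if it was already in $W_i$, and *new* otherwise. An old answer has $\varphi_u(s)>T$, so it ends its round. If the first answer of a round is old, then $\ell$ becomes $\varphi(u)$. The next gap is then zero, and no further call is made. So the number of old answers is at most one more than the number of new answers.

Let $F_r$ count the calls in round $r$ that return a far point and add the full amount $\pi/\delta_r$ to $\beta$. Only the very last call can add less. There are thus at most $\nu+\sum_rF_r+1$ new answers, and
$$J\le4+2\nu+2\sum_rF_r.\tag{10}$$

The step-sizes of a round sum to at most $3/2$, and $1-\gamma\ge4^{-\gamma}$ on $[0,\frac12]$. Each step therefore contributes weight at least $\gamma/8\ge\delta_r/(32C_i)$ to its point $s$ in the convex combination $u_r$. Since $\rho_i$ is affine and nonnegative, $\rho_i(u_r)\ge F_r\delta_r/(32q_i)$. Together with $\beta_r\delta_r\ge\pi F_r$, this gives
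$$\rho_i(z)\ge\frac\pi{32q_i}\sum_rF_r^2.$$
Every integer $F\ge0$ satisfies $F\le F^2/\kappa+\kappa\mathbf 1\{\kappa>1\}$. Summing over the at most $\Lambda_i$ rounds and substituting in (10) proves (c). ∎

Taking $\theta=\pi$ in the proof of (b) shows that the solver makes at most $1+18C_i/\pi$ steps, including cache hits. This gives the step count quoted in Section 4.

## B. Analysis of the Accelerated Algorithm

Write $\langle x,x'\rangle_Q=\sum_ix_i^TQ_ix'_i$. In this appendix, $\|x\|^2=\langle x,x\rangle_Q$. Let $\mathbb E_t$ denote expectation over $i_t$ given the past.

Let $J_t$ be the number of calls in iteration $t$, and set
$$\eta_t=2\pi J_t,\qquad d_t=\|z_{i_t}^t-v_{i_t}^{t-1}\|_{i_t}^2,\qquad\mathcal E=\mathbb E\sum_t\eta_t=2\pi N,\qquad D=\mathbb E\sum_td_t.$$
Let $\hat z^t\in\mathcal M$ be the vector whose $i$-th block is the point $z$ that the solver would return if $i_t=i$. It is determined by the past, and
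$$\mathbb E_t\big[nz^t-(n-1)z^{t-1}\big]=\hat z^t.\tag{11}$$

**Feasibility.** The updates give $S_tx^t=S_{t-1}x^{t-1}+a_t(nz^t-(n-1)z^{t-1})$. Hence
$$S_tx^t=S_0x^0+\sum_{\tau=1}^ta_\tau\big(nz^\tau-(n-1)z^{\tau-1}\big).\tag{12}$$
Since $S_0=na_1$ and $x^0=z^0$, the coefficient of $z^0$ is $a_1$. The coefficient of $z^\tau$ is $a_\tau-(n-1)$ for $0<\tau<t$, and that of $z^t$ is $na_t$. These coefficients are positive and sum to $S_t$. By induction, all $x^t$ and $\tilde x^t$ are feasible.

### B.1 Obtaining a Small Duality Gap

**Lemma B.1.** *Let $\Delta=3h_0+20C+32\pi N$. Then*
$$\mathbb E\big[S_0(f(x^k)-f^*)+(S_k-S_0)G\big]\le n^2\Delta .$$

*Proof.* Lemma A.1(a) with $s=z$ gives $\|z_{i_t}^t-v_{i_t}^t\|_{i_t}^2\le2\eta_t$. Therefore
$$\|v^t-v^{t-1}\|^2\le2d_t+4\eta_t,\qquad\|z^t-z^{t-1}\|^2\le2d_t+4\eta_{t'},$$
where $t'$ is the previous visit to block $i_t$, and $\eta_{t'}=0$ if there is none. Each iteration occurs at most once as $t'$, so
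$$\max\Big\{\mathbb E\sum_t\|v^t-v^{t-1}\|^2,\ \mathbb E\sum_t\|z^t-z^{t-1}\|^2\Big\}\le2D+4\mathcal E.\tag{13}$$

By (2) and $a_t^2\le2S_t$,
$$S_tf(x^t)\le S_tf_t(x^t)+n^2\|z^t-z^{t-1}\|^2.$$
Since $f_t$ is affine and lies below $f$, identity (11) gives
$$\mathbb E_t\,S_tf_t(x^t)\le S_{t-1}f(x^{t-1})+a_tf_t(\hat z^t).$$
Summing over $t$ and using (13),
$$\mathbb E\,S_kf(x^k)\le S_0f(x^0)+\mathbb E\sum_ta_tf_t(\hat z^t)+n^2(2D+4\mathcal E).\tag{14}$$

Translate coordinates so that $x^0=0$. Then $\|u\|^2\le C$ on $\mathcal M$. Apply Lemma A.1(a) with $s=u_i$ to each possible block $i$, and average over $i$. For all $u\in\mathcal M$ simultaneously, this gives
$$\frac{a_t}{8n^2}\big(f_t(\hat z^t)-f_t(u)\big)\le\langle u,\mathbb E_tv^t-v^{t-1}\rangle_Q+\mathbb E_t\Big[\tfrac12\|v^{t-1}\|^2-\tfrac12\|v^t\|^2-\tfrac12d_t+\eta_t\Big].\tag{15}$$

We take $u=\bar u$, a minimizer of $\bar f$ over $\mathcal M$. This point depends on the whole run, so we separate a martingale term, as in Nemirovski et al. (2009) and Alacaoglu et al. (2022). Let $\xi=\sum_t(v^t-\mathbb E_tv^t)$. Orthogonality of martingale increments and (13) give $\mathbb E\|\xi\|^2\le2D+4\mathcal E$.

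The inner products in (15) sum to
$$\langle\bar u,v^k-\xi\rangle_Q\le\tfrac12\|v^k\|^2+\tfrac18\|\xi\|^2+\tfrac52C .$$
In expectation, the remaining terms sum to $-\frac12\mathbb E\|v^k\|^2-\frac12D+\mathcal E$. Hence
$$\mathbb E\sum_ta_t\big(f_t(\hat z^t)-f_t(\bar u)\big)\le n^2(20C-2D+12\mathcal E).$$
Substituting in (14) cancels $D$:
$$\mathbb E\big[S_kf(x^k)-S_0f(x^0)-(S_k-S_0)\bar f(\bar u)\big]\le n^2(20C+16\mathcal E).$$
Adding $S_0h_0\le3n^2h_0$ proves the lemma. ∎

Since $S_k-S_0\ge k^2/2$, the lemma proves (6).

### B.2 Counting the Oracle Calls

Lemma B.1, inequality (4) and $G\ge f(x^k)-f^*$ give $S_k\mathbb E\rho(x^k)\le n^2\Delta$. Applying the affine function $\rho$ to (12), and using (11), gives
$$S_k\mathbb E\rho(x^k)\ge\mathbb E\sum_ta_t\rho(\hat z^t)=n\,\mathbb E\sum_ta_t\rho_{i_t}(z_{i_t}^t).$$
Therefore
$$\mathbb E\sum_t\frac{a_t}n\rho_{i_t}(z_{i_t}^t)\le\Delta.\tag{16}$$

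Fix $I$. We may assume that $q_i<\infty$ for all $i\in I$. For visits to blocks outside $I$ we use Lemma A.1(b). For a visit to $i\in I$ at time $t$ we use Lemma A.1(c) with $\kappa=4096\,q_in/a_t$. We bound its last three terms in turn.

- Caches are never emptied, so the numbers $\nu$ for block $i$ sum to at most $q_i$.
- The coefficient of $\rho_i(z_i^t)$ is $a_t/(64n\pi)$. By (16), these terms have expected total at most
$$\frac\Delta{64\pi}=\frac{3h_0+20C}{64\pi}+\frac N2.$$
- Block $i$ is drawn with probability $1/n$, and $a_t$ runs through integers larger than $2n$. The expected total of the last term for this block is thus at most
$$\frac{2\Lambda_i}n\sum_{t:\,a_t<4096q_in}\frac{4096\,q_in}{a_t}\le X_i\Lambda_i,\qquad X_i:=8192\,q_i\log(2048q_i).$$

Concavity of the logarithm gives $X\log(1+Y)\le X\log(1+X)+Y$ for $X,Y\ge0$. Hence
$$X_i\Lambda_i\le2X_i+4X_i\log(1+X_i)+\frac{4C_i}\pi=O\big(q_i\log^2(2q_i)\big)+\frac{4C_i}\pi.$$
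Collecting all terms,
$$N\le4k+\frac N2+\frac{3h_0+20C}{64\pi}+\frac{4C}\pi+\frac{9k}{n\sqrt\pi}\sum_{i\notin I}\sqrt{C_i}+O\Big(\sum_{i\in I}q_i\log^2(2q_i)\Big).$$
By Lemma A.1(b), $N$ is finite. Rearranging gives (7).

For the last claim of Theorem 1, let $I$ attain $K(\varepsilon)$. The stated parameters satisfy $(C+h_0)/\pi\le B$ and
$$\frac k{n\sqrt\pi}\sum_{i\notin I}\sqrt{C_i}=\sqrt{\frac B\varepsilon}\sum_{i\notin I}\sqrt{C_i}\le B.$$
So $N\le(35+c_0)B$. Then (6) gives $\mathbb EG\le(40+64N/B)\varepsilon=O(\varepsilon)$. This completes the proof of Theorem 1. ∎

### B.3 Proof of Theorem 2

Let $\varepsilon'=\varepsilon/(16c_1)$. For $B=n,2n,4n,\dots$, perform the following trial with fresh randomness.

1. Starting from $x^0$, make $B$ ordinary BCFW steps with step-size $1$.
2. From the resulting point, run Algorithm 1 with $k=B$ and $\pi=\varepsilon'B/n^2$. Abandon the trial if this run exceeds $16c_1B$ oracle calls.
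3. Compute $G$, and stop if $G\le\varepsilon$.

A trial costs $O(B)$ calls, and any output is certified.

By (2) and convexity, a unit BCFW step turns an expected error $h$ into at most $(1-1/n)h+C/(2n)$. The expected error after step 1 is therefore at most $e^{-B/n}h_0+C/2$. Suppose that
$$B\ge B^*:=\max\Big\{n,\ n\log(1+h_0/C),\ n\sqrt{3C/\varepsilon'},\ K(\varepsilon')\Big\}.$$
Then this expected error is at most $3C/2$.

The bounds (6) and (7) are affine in $h_0$ and $N$, so Theorem 1 also holds for a random starting point, with $h_0$ replaced by its mean. Apply it with accuracy $\varepsilon'$ to the uninterrupted run in step 2. Two applications of Markov's inequality show that the trial fails with probability at most $1/8$.

The expected total cost is thus $O\big(B^*\sum_{j\ge0}(2/8)^j\big)=O(B^*)$. Finally, $K(\varepsilon')\le16c_1K(\varepsilon)$. ∎

## C. Details for the Structural SVM

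**Oracle calls are decoding problems.** In iteration $t$,
$$\nabla\varphi(u)=\frac{a_t}{8n}\big(\lambda A_i^Tw-b_i\big),\qquad\text{where}\quad w=A\tilde x^t+\frac{8n}{a_t}A_i(u-v_i^{t-1}).$$
The $y$-th entry of $\lambda A_i^Tw-b_i$ is $-H_i(y;w)/n$. Each call of Algorithm 2 is therefore one call to the maximization oracle.

**The primal solution.** Let $w_t=A\tilde x^t$ and $\bar w=\sum_ta_tw_t/(S_k-S_0)$. Then
$$f_t(u)=\lambda\langle w_t,Au\rangle-\tfrac\lambda2\|w_t\|^2-b^Tu.$$
This expression is concave in $w_t$, so
$$\min_{\mathcal M}\bar f\le\min_{u\in\mathcal M}\Big\{\lambda\langle\bar w,Au\rangle-\tfrac\lambda2\|\bar w\|^2-b^Tu\Big\}=-P(\bar w).$$
Hence $P(\bar w)+f(x^k)\le G$. The left side is the Lagrangian duality gap. It can replace $G$ in the stopping test, and it costs one pass over the data.

**Proof of Theorem 3.** Start at the observed labels, so that $h_0\le L_{\max}$, and take $C=4R^2/(\lambda n)$. The vertex belonging to label $y$ has reduced cost
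$$\frac1n\Big(\max_{y'}H_i(y';w^*)-H_i(y;w^*)\Big).$$
Let $V_i(\mu)\ge1$ be the contribution of example $i$ to $V(\mu)$. The integer
$$q=\max\big\{V_i(\mu),\lceil4R^2/(\lambda n\mu)\rceil\big\}$$
satisfies $C_i/q\le\mu/n$. At most $V_i(\mu)\le q$ vertices then have reduced cost below $C_i/q$, so $q_i\le q$. Summing over $i$ and optimizing over $\mu$ gives $\sum_iq_i\le4Z$. The claim follows from Theorem 2 and (5). ∎

## D. Proof of the Lower Bound

Rescaling features by $R$, losses by $R^2/\lambda$ and weights by $R/\lambda$ reduces Theorem 4 to the case $R=\lambda=1$. We construct random instances. By averaging, it suffices to bound the error in expectation over both the instance and the algorithm.

### D.1 The Common Construction

Besides its observed label, every example has two kinds of labels.

- *Wall labels* have loss $0$ and scores $\langle p,w\rangle$. Here $p$ ranges over a fixed finite set of unit vectors in $\mathbb R^d$ such that $\max_p\langle p,w\rangle\ge\frac34\|w\|$ for all $w$.
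- *Core labels*, specified below, have losses in $[9,11]$ and feature vectors of norm at most $\frac12$.

If $\|w\|>44$, the oracle returns a wall label, whatever the core labels are. If $\|w\|\le1$, every core label beats every non-core label by at least $7.5$. Since $\|w^*\|\le1$ and $C_i\le4/n^2$, the index $q_i$ is at most the number of core labels of example $i$.

Let $P^c\le P$ be the objective with core labels only. Its minimizer lies in the unit ball, where $P^c=P$. Therefore
$$P(w)-P(w^*)\ge P^c(w)-\min P^c.$$
In both constructions, $P^c$ separates into components on disjoint sets of coordinates, so the errors of the components add. An output with $\|w\|>44$ has error at least $43^2/2$, which exceeds all the bounds below.

**Hidden coordinates.** The core labels use finitely many distinct coordinates, drawn uniformly at random from $[d]$. Fix a small $\zeta>0$. A coordinate is *light* for $w$ if its entry has absolute value at most $\zeta/2$.

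We run the algorithm against a simulated oracle. At each call, this oracle may first *disclose* one hidden coordinate, by a rule that does not depend on the positions of the undisclosed ones. It then returns the best label among those that involve no undisclosed coordinate.

In the simulation, the undisclosed coordinates are uniformly distributed over the remaining indices, given the past. A vector of norm at most $44$ has at most $(88/\zeta)^2$ coordinates that are not light. By a union bound, the following event has probability $1-O(1/d)$: each query or output of norm at most $44$ is light on all coordinates that were undisclosed when it was chosen.

We check in each construction that, on this event, the simulated and true oracles give the same answers. It then suffices to prove an expected error of at least $\varepsilon/256-O(\zeta)-O(1/d)$, and to take $\zeta$ small and then $d$ large.

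### D.2 Case (i): The Cost of Ties

Since $\varepsilon\le1/n$ and $\bar q_i\ge2$, we have $\bar K\ge\min_j\{2j+(n-j)^2/n\}\ge n$. Hence $\sigma:=\sqrt{\bar K/\varepsilon}/n\ge1$. Let
$$m_i=\min\{\bar q_i,\lceil\sigma\rceil\}\le2\sigma.$$

We claim that $\sum_im_i\ge\bar K$. Let $I=\{i:m_i=\bar q_i\}$, $X=\sum_{i\in I}\bar q_i$ and $Y=(n-|I|)\sigma$. The definition of $\bar K$ gives $\bar K\le X+Y^2/\bar K$. This forces $\bar K\le X+Y\le\sum_im_i$.

Example $i$ has its own hidden coordinates, on which $w$ has the entries $\omega_1,\dots,\omega_{m_i}$. Its $m_i$ core labels have scores
$$10-j\zeta-\omega_j/2,\qquad j=1,\dots,m_i.$$
Each call to example $i$ discloses its next coordinate. If the previously undisclosed coordinates are light, the newly disclosed label strictly beats all later ones. The two oracles therefore agree.

Up to a constant, the component of $P^c$ for example $i$ is
$$\frac12\sum_j\omega_j^2+\frac1n\max_j\big(-j\zeta-\omega_j/2\big).$$
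At $\omega_j=1/(2nm_i)$, its value is at most $-1/(8n^2m_i)$. If example $i$ receives fewer than $m_i$ calls, its last coordinate is light for the output, and the value there is at least $-O(\zeta)$. Up to $O(\zeta)$, the error of this component is then at least
$$\frac1{8n^2m_i}\ge\frac{m_i}{32n^2\sigma^2}=\frac{m_i\,\varepsilon}{32\bar K}.$$
The numbers $m_i$ of these examples sum to at least $\bar K-k\ge\bar K/2$. The total error is at least $\varepsilon/64-O(\zeta)$.

### D.3 Case (ii): The Accelerated Term

Let $m=\lfloor(n\varepsilon)^{-1/2}\rfloor$. Then $1\le m\le n/2$ and $k\le nm/32$. Form $\lfloor n/(2m)\rfloor\ge n/(4m)$ disjoint pools of $2m$ examples each. Every example, in a pool or not, has a core label with constant score $10$.

Each pool has $m$ hidden coordinates, on which $w$ has the entries $\omega_1,\dots,\omega_m$. Set $\omega_0=1/(4nm)$. The pool also has $m$ *links*, which are core labels with scores
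$$10-\zeta+\tfrac14(\omega_{j-1}-\omega_j),\qquad j=1,\dots,m.$$
The links are assigned to distinct examples of the pool, uniformly at random and independently across pools. Thus $q_i\le2$ for all $i$.

If coordinates $1,\dots,j-1$ of a pool have been disclosed, a call to the holder of link $j$ discloses coordinate $j$. Any later link involves two undisclosed coordinates. When these are light, it loses strictly to the constant label. The two oracles again agree.

Given the past of the simulation, the holder of the next link is uniform among the examples of its pool that hold no earlier link and have not been queried since the pool's last disclosure. If the pool has received fewer than $m/2$ calls since then, there are at least $m/2$ candidates, so the next call succeeds with probability at most $2/m$. At most $2k/m$ further disclosures are preceded by $m/2$ or more failed calls.

The expected number of disclosures is therefore at most $4k/m$. The expected number of fully disclosed pools is at most $4k/m^2\le n/(8m)$. In expectation, at least $n/(8m)$ pools remain unfinished.

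Up to a constant, the component of $P^c$ for one pool is
$$\frac12\sum_{j=1}^m\omega_j^2+\frac1n\sum_{j=1}^m\max\Big\{0,\ \tfrac14(\omega_{j-1}-\omega_j)-\zeta\Big\}.$$
At $\omega_j=\omega_0$, its value is $1/(32n^2m)$. In an unfinished pool, the last coordinate is light for the output. Telescoping then gives a value of at least
$$\frac{\omega_0}{4n}-O(\zeta)=\frac1{16n^2m}-O(\zeta).$$
Up to $O(\zeta)+O(1/d)$, the expected error is thus at least
$$\frac n{8m}\cdot\frac1{32n^2m}=\frac1{256\,nm^2}\ge\frac\varepsilon{256}.$$
This proves Theorem 4. ∎
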